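\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem*{rem}{Remark}
\newtheorem*{defn}{Definition}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}

\title{\bf Integral Quadratic Constraints in Discrete Time:\\
Undecidable Stability and Computable Multichannel Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a discrete-time linear system with real signals is robustly stable under a \emph{single} time-domain integral quadratic constraint (IQC). The data are rational, the dimension is not fixed, and the quadratic form is a general indefinite one. The result holds even when the system is controllable, its state matrix is nilpotent, and the frequency-domain inequality is strict. We then find a version of the problem that has an exact solution. Suppose that $p$ IQCs bound the input in terms of the state and that the signals have at least $2p$ channels. Then the worst-case convergence rate is the largest point of a spectrum that we define. It is the limit of a hierarchy of linear matrix inequalities (LMIs) and, when positive, is attained by an explicit trajectory. It can be computed in polynomial time for fixed $p$ and is NP-hard to approximate in general. It can be strictly smaller than the rate given by the standard LMI, even for $p=1$.
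\end{abstract}

\section{Introduction}

Consider the linear time-invariant system
\begin{align}\label{eq:system}
x_{k+1}=Ax_k+Bu_k,\qquad k\ge0,\qquad x_0\in\real^n,\quad u_k\in\real^m,
\end{align}
and suppose we know only that the partial sums of a quadratic form $q(x_k,u_k)$ are bounded below. Must the state converge to zero? There are two familiar ways to settle an instance.
\begin{itemize}
\item If some $P\succ0$ makes $x_{k+1}^\tp Px_{k+1}-x_k^\tp Px_k+q(x_k,u_k)$ negative definite, then the state converges. The search for $P$ is an LMI.
\item If $q$ has nonnegative average along a sinusoidal trajectory with nonzero state, then that trajectory is a counterexample. Such trajectories are found by checking a frequency-domain inequality.
\end{itemize}
Under suitable sign conditions on $q$, the Kalman--Yakubovich--Popov (KYP) lemma shows that there is no third case. Van Scoy and Lessard~\cite{VL} sought an exact theory for arbitrary forms. They defined a spectral radius by an LMI, proved stability when it is below one, and built non-convergent trajectories, under a technical condition, when it equals one. In this paper we determine how far such a theory can go.

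\paragraph{Main contributions.}
\begin{itemize}
\item Robust stability in the sense of~\cite{VL} is undecidable for one IQC, with the dimension part of the input. This holds for controllable systems with nilpotent $A$ that satisfy the strict frequency-domain inequality (Theorem~\ref{thm:undecidable}). Moreover, no checkable family of worst-case trajectories accounts for all unstable systems.
\item Suppose that $p$ IQCs bound the input in terms of the state. We find the exact worst-case rate for signals with at least $2p$ channels, together with Lyapunov certificates and worst-case trajectories. For controllable systems, the same number is the threshold for uniform single-channel energy estimates (Theorem~\ref{thm:rate}).
\item This rate is computable in polynomial time for fixed $p$, and it is NP-hard to approximate when $p$ varies (Theorem~\ref{thm:complexity}). It can differ from the spectral radius of~\cite{VL}, and one lemma of that paper needs an additional hypothesis (Section~\ref{sec:comments}).
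\end{itemize}
In particular, for one IQC that bounds the input, stability is undecidable with one channel and decidable in polynomial time with two.

\paragraph{Literature review.}
The classical criteria come with side conditions. Yakubovich's quadratic criterion is exact for minimally stable systems~\cite{Yak}; roughly, every state must start a decaying trajectory that obeys the hard constraint. The theorem of Megretski and Rantzer~\cite{MR} uses a homotopy, and its time-domain versions use particular factorizations or terminal costs~\cite{Seiler,SV}. Willems~\cite{Willems} showed that a frequency condition, even on a whole half-plane, need not give a storage function of definite sign. Theorem~\ref{thm:undecidable} shows that, for general forms, no decidable side condition makes the frequency-domain test exact.

Undecidability is known for boundedness of switched linear systems~\cite{BT,SLL}, and for stability of piecewise affine maps~\cite{BBKPT} and polynomial vector fields~\cite{Korda}. These models restrict the motion exactly at each instant. Here there is one inequality on a running sum, with an arbitrary offset, and we know of no earlier undecidability result in this setting. We reduce from a theorem of Kari~\cite{Kari}, which rests on Hooper's work~\cite{Hooper}.

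Our positive results use several existing ideas. Factoring a covariance into a rotating trajectory is taken from~\cite{Rantzer,VL}, and time sharing from Megretski and Treil~\cite{MT}. Multichannel signals are standard in the analysis of algorithms~\cite{LRP}, and extra dimensions give exactness results for slope-restricted nonlinearities~\cite{KS} and for Nesterov's method~\cite{PS}. Lifted Lyapunov functions appear in~\cite{VL2}. Our fixed-point argument is of the Krein--Rutman type used for convex processes~\cite{AFO}, and our NP-hardness proof uses geometrically weighted products as in Matsui~\cite{Matsui}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. We set $z_k=\left[\begin{smallmatrix}x_k\\u_k\end{smallmatrix}\right]$, $G=\bmat{A&B}$ and $E=\bmat{I&0}$, so that~\eqref{eq:system} reads $Ez_{k+1}=Gz_k$.

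\section{Problem setup}

Let $M_1,\dots,M_p$, $p\ge1$, be real symmetric matrices of size $n+m$. A trajectory with $d$ \emph{channels} is a solution of~\eqref{eq:system} with $z_k\in\real^{(n+m)\times d}$. We put $q_i(z)=\trace(z^\tp M_iz)$. Unless stated otherwise $d=1$, which is the setting of~\cite{VL}.

\begin{defn}[IQC]
Let $r>0$ and $\beta\ge0$. A trajectory satisfies the \emph{$r$-weighted IQCs with offset $\beta$} if
\begin{align}\label{eq:iqc}
\sum_{k=0}^{N-1}r^{-2k}q_i(z_k)\ge-\beta\qquad\text{for all $N\ge1$ and all $i$.}
\end{align}
It satisfies the \emph{soft} IQCs if this holds with $r=1$ and some $\beta$, and the \emph{hard} IQCs if it holds with $r=1$ and $\beta=0$. It satisfies the \emph{pointwise} IQCs if $q_i(z_k)\ge0$ for all $k$ and $i$.
\end{defn}

\begin{defn}[Robust stability]
The system is \emph{robustly asymptotically stable} if $x_k\to0$ along every trajectory satisfying the soft IQCs. It is \emph{robustly bounded} if $x_k$ is bounded along each such trajectory. The hard and pointwise versions are defined in the same way.
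\end{defn}

We call the IQCs \emph{proper} if some nonnegative combination of the forms $q_i(0,u)$ is negative definite in $u$. Equivalently, there are $\lambda_i^0\ge0$ and $C_0\ge0$ with
\begin{align}\label{eq:proper}
\|u\|^2+\sum_i\lambda_i^0q_i(x,u)\le C_0\|x\|^2\qquad\text{for all }x,u.
\end{align}
This is what we mean by saying that the IQCs bound the input. If $B$ has full column rank, the LMI of~\cite{VL} can be feasible only for proper IQCs.

\begin{defn}[Spectrum]
The \emph{spectrum} $\Sigma$ is the set of $r\ge0$ for which some nonzero $Q\succeq0$ satisfies
\begin{align}\label{eq:spectrum}
GQG^\tp=r^2EQE^\tp\qquad\text{and}\qquad\langle Q,M_i\rangle\ge0\ \text{ for all }i.
\end{align}
We put $\rho_\star=\sup(\Sigma\cup\{0\})$.
\end{defn}

The spectrum is closed. For proper IQCs, \eqref{eq:proper} gives
\begin{align}\label{eq:trace}
\trace Q\le(1+C_0)\trace(EQE^\tp)
\end{align}
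whenever $Q\succeq0$ and all $\langle Q,M_i\rangle\ge0$. The spectrum is then compact.

\begin{defn}[Lifted spectral radius]
Fix $N\ge0$ and write $\chi_k=(x_k,u_k,\dots,u_{k+N-1})$. The \emph{level-$N$ LMI at rate $r$} asks for $P\succeq0$ and $\lambda_{ij}\ge0$ such that, along~\eqref{eq:system},
\begin{align}\label{eq:lmi}
\chi_1^\tp P\chi_1-r^2\chi_0^\tp P\chi_0+\sum_{i=1}^p\sum_{j=0}^N\lambda_{ij}\,q_i(z_j)<0
\end{align}
for all nonzero $(x_0,u_0,\dots,u_N)$. Let $\rho_N$ be the infimum of the feasible rates $r>0$.
\end{defn}

The spectral radius of~\cite{VL} uses $N=0$, $P\succ0$ and a nonstrict inequality. For proper IQCs it equals $\rho_0$. Indeed, a strict solution can be perturbed to have $P\succ0$. Conversely, a nonstrict solution with $P\succ0$ becomes strict at any larger rate after adding a small multiple of $\lambda^0$ to the multipliers.

\section{Robust stability}

An instance of the \emph{immortality problem} consists of finitely many disjoint closed unit squares in $\real^2$ with integer corners, and a rational affine map on each square. A point is \emph{immortal} if its forward orbit stays in the union of the squares. Kari~\cite{Kari} proved that no algorithm decides whether an instance has an immortal point; see also~\cite{AK}.

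\begin{thm}[Undecidability]\label{thm:undecidable}
There is an algorithm that converts an instance of the immortality problem into rational matrices $A$, $B$ and $M$ with the following properties. The matrix $A$ is nilpotent, $B$ has full column rank, $(A,B)$ is controllable, the single IQC $q(z)=z^\tp Mz$ is proper, and
\begin{align}\label{eq:fdi}
\bmat{(\zeta I-A)^{-1}B\\I}^*M\bmat{(\zeta I-A)^{-1}B\\I}\prec0\qquad\text{for all }|\zeta|=1.
\end{align}
Moreover:
\begin{itemize}
\item[\textbf{(a)}] If there is an immortal point, then some trajectory grows exponentially and has $q(z_k)=0$ for all $k$.
\item[\textbf{(b)}] If there is none, then every trajectory satisfying the soft IQC is square summable.
\end{itemize}
Hence robust asymptotic stability and robust boundedness are undecidable on this class of systems, whether the IQC is soft, hard or pointwise.
\end{thm}

\begin{rem}
By the KYP lemma, \eqref{eq:fdi} says that the first test in the introduction has a symmetric solution $P$. Only its positivity is missing. We do not assume $q(x,0)\ge0$, which would force $P\succ0$ here.
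\end{rem}

The proof is in Appendix~A. We choose $q$ to be the increment of a quadratic form in the state, minus a penalty. The penalty makes bounded trajectories decay. Along a growing trajectory the offset $\beta$ becomes negligible, and the IQC acts as one inequality per time step.

Part of the input is a rotating \emph{clock}, which gives these inequalities a sinusoidal budget of period six. Any four consecutive inequalities can hold only if their total budget is essentially nonnegative. This locks the phase of the clock at a position where two such totals vanish, so five inequalities in each period become equalities. These equalities suffice to simulate the piecewise affine map. Since the system is controllable, a trajectory may also disturb the clock. We arrange for the first-order gain from doing so to telescope, and the penalty dominates what remains.

\begin{cor}[No complete family of counterexamples]
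The rational systems with one IQC that are not robustly asymptotically stable do not form a recursively enumerable set. Thus every sound class of finite, algorithmically checkable certificates of instability misses some unstable system.
\end{cor}

\begin{proof}
By compactness, an instance without an immortal point has a bound on the length of its orbits. Any given bound can be checked by linear programming, so these instances are recursively enumerable. If the unstable systems were too, then Theorem~\ref{thm:undecidable} would make immortality decidable.
\end{proof}

\section{Worst-case rates and trajectories}

With several channels, different modes can be placed in different channels, so they contribute no cross terms to the IQCs. This leads to an exact theory. The proofs for this section are in Appendix~B.

\begin{lem}\label{lem:spiral}
Let $r\ge0$.
\begin{itemize}
\item[\textbf{(a)}] The matrices $Q\succeq0$ with $GQG^\tp=r^2EQE^\tp$ are exactly the finite sums of matrices $\re(vv^*)$, where $Gv=\zeta Ev$ for some $\zeta\in\complex$ with $|\zeta|=r$.
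\item[\textbf{(b)}] Suppose the IQCs are proper, $r\in\Sigma$ and $r>0$. Then for some $d\le2p$ there are $Z\in\real^{(n+m)\times d}$ with $EZ\ne0$ and an orthogonal matrix $F$ such that
\begin{align}\label{eq:spiral}
z_k=r^kZF^k
\end{align}
is a trajectory satisfying the pointwise IQCs.
\end{itemize}
\end{lem}

\begin{thm}[Exact rate]\label{thm:rate}
Suppose the IQCs are proper, and let $r>0$. The following are equivalent.
\begin{itemize}
\item[\textbf{(a)}] $r>\rho_\star$.
\item[\textbf{(b)}] The level-$N$ LMI at rate $r$ is feasible for some $N$.
\item[\textbf{(c)}] There is a constant $c$ such that, for all $d$ and $\beta$, every $d$-channel trajectory satisfying~\eqref{eq:iqc} obeys
\begin{align}\label{eq:energy}
\sum_{k=0}^\infty r^{-2k}\|z_k\|^2\le c\,\bigl(\|x_0\|^2+\beta\bigr).
\end{align}
\item[\textbf{(d)}] $r^{-k}x_k\to0$ along every $2p$-channel trajectory satisfying the pointwise IQCs.
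\end{itemize}
If $(A,B)$ is controllable, they are also equivalent to:
\begin{itemize}
\item[\textbf{(e)}] For every $s\ge r$, statement (c) holds for $d=1$ with $s$ in place of $r$.
\end{itemize}
Moreover, with or without controllability, $\rho_N\ge\rho_\star$ for all $N$ and $\rho_N\to\rho_\star$.
\end{thm}

Taking $r=1$ gives the following.

\begin{cor}\label{cor:channels}
For proper IQCs and any $d\ge2p$, the $d$-channel system is robustly asymptotically stable if and only if $\rho_\star<1$. This holds for soft, hard and pointwise IQCs.
\end{cor}

Statement (e) is consistent with Theorem~\ref{thm:undecidable}. A single-channel system can be stable for one weight and fail to be so for a larger weight, which imposes weaker constraints. The undecidable question concerns a weight below $\rho_\star$.

\subsection{Comments on the standard LMI}\label{sec:comments}

\noindent\textbf{Example.}
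Let $A=\operatorname{diag}(2,3)$, $B=I$, and
\[
q(x,u)=x^\tp\bmat{-3&5\\5&-8}x-2\|u\|^2.
\]
On the modes $u=(\zeta I-A)x$, the Hermitian form $-q$ has the matrix
\[
\bmat{3+2|\zeta-2|^2&-5\\-5&8+2|\zeta-3|^2}.
\]
One of $|\zeta-2|$ and $|\zeta-3|$ is at least $1/2$, so this matrix is positive definite for every $\zeta$. By Lemma~\ref{lem:spiral}(a), the spectrum is empty and $\rho_\star=0$. Now let
\[
X=\bmat{1/3&1/5\\1/5&1/8}\succ0,\qquad Q=\bmat{X&0\\0&0}.
\]
Then $\langle Q,M\rangle=0$, and $AXA^\tp-X$ is the all-ones matrix. Pairing the level-zero LMI with $Q$ shows that it is infeasible for $r\le1$. It is feasible for large $r$ by properness, so $1\le\rho_0<\infty$.\medskip

Dividing $A$ and $B$ by $\rho_0$ gives a system with $B$ invertible, $\rho_0=1$ and empty spectrum. Lemma~1 of~\cite{VL} asserts, in our terms, that $1\in\Sigma$ whenever $\rho_0=1$ and $B$ has full column rank. It therefore fails in this generality. The gap is in the proof of Lemma~3 there, where the value of a semidefinite program is taken to be zero. The two theorems of~\cite{VL} remain valid, since the first does not use the lemma and the second assumes its conclusion. The following hypothesis restores the lemma.

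\begin{prop}\label{prop:exact}
Suppose the IQCs are proper and some matrix $K$ satisfies $q_i(x,Kx)\ge0$ for all $x$ and $i$. Then $\rho_0=\rho_\star$.
\end{prop}

\subsection{Computing the rate}

\begin{thm}[Complexity]\label{thm:complexity}
Consider rational systems with proper IQCs.
\begin{itemize}
\item[\textbf{(a)}] The rate $\rho_\star$ is an algebraic number. For each fixed $p$, it can be computed exactly in polynomial time.
\item[\textbf{(b)}] When $p$ is part of the input, it is NP-hard to distinguish $\rho_\star=0$ from $\rho_\star\ge1$, even if $A=0$, $B=I$ and every $M_i$ is diagonal.
\end{itemize}
\end{thm}

\section{Conclusion}

For single-channel signals, robust stability under a general IQC has no algorithmic characterization, even for a controllable and stable plant. For $p$ proper IQCs and at least $2p$ channels, stability and the worst-case rate are determined by the spectrum, and lifted LMIs certify every slower rate. Our reduction uses delay lines of unbounded length. We do not know whether undecidability persists in fixed dimension or in continuous time.

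\appendix
\section*{Appendix A --- Proof of Theorem~\ref{thm:undecidable}}

We first express immortality by three scalar equations, one of which is a sum of squares.

\begin{lem}\label{lem:equations}
From an instance of the immortality problem one can compute integers $m_0$ and $\ell$, a positive definite rational quadratic form $\nu$ on $\real^{m_0}$, and rational quadratic forms $f$, $g$ and $h\ge0$ on $(\real^{m_0})^{\ell+1}$ with the following property. The equations
\begin{align}\label{eq:three}
f(\Delta_i)=g(\Delta_i)=h(\Delta_i)=0\quad(i\in\integer),\qquad\Delta_i=(\delta_i,\dots,\delta_{i-\ell}),
\end{align}
have a solution with $\nu(\delta_i)=1$ for all $i$ if there is an immortal point. Otherwise they have only the zero solution.
\end{lem}

\begin{proof}
Let square $j$ have center $o_j$ and carry the map $y\mapsto F_jy+g_j$. Choose a positive integer $R$ with $R^2\ge3+\|y\|^2$ on all squares. Consider vectors $\xi=(\tau,y,e,s)$, where $\tau\in\real$, $y\in\real^2$, $s\in\real^3$, and $e$ has one entry per square. Impose the following homogeneous quadratic equations on $\xi$ and its predecessor $\xi'$:
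\begin{gather*}
(\tau-\tau')^2=0,\qquad \|\xi\|^2=R^2\tau^2,\qquad e_j(\tau-e_j)=0,\qquad\Bigl(\tau-\sum_je_j\Bigr)^2=0,\\
\Bigl(y_l-\sum_je_jo_{jl}\Bigr)^2+s_l^2=\frac{\tau^2}4\quad(l=1,2),\qquad
\tau y=\sum_je_j'(F_jy'+g_j\tau').
\end{gather*}
In a nonzero bi-infinite solution, $\tau$ is a nonzero constant, which we scale to one. Then $e$ selects a square containing $y$, and $y$ follows an orbit. Conversely, an immortal point gives a bi-infinite orbit by compactness. With suitable $s$, this orbit gives a solution with $\tau=1$.

Write the equations as $\psi_j(\xi,\xi')=0$ for $1\le j<L$, including the zero form among the $\psi_j$. Choose a rational $\kappa>0$ so small that all the forms
\[
\Psi_j(\xi,\xi')=\frac{\|\xi\|^2+\|\xi'\|^2}{2R^2}+\kappa\,\psi_j(\xi,\xi')
\]
are positive definite. Then there is an immortal point if and only if the equations $\Psi_j=1$ have a bi-infinite solution, and in that case they have one with $\|\xi\|=R$.

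We now test these equations one at a time. Let $\delta_i=(t_i,b_i,\xi_i)$ with $t_i,b_i\in\real$, let $\ell=2L-1$, and put
\begin{gather*}
h=(t_i-t_{i-1})^2+\Bigl(t_i-\sum_{j=0}^{L-1}b_{i-j}\Bigr)^2,\qquad f=b_i(t_i-b_i),\\
g=\sum_{j=1}^{L-1}\Psi_j(\xi_{i-j},\xi_{i-j-L})-t_i(t_i-b_i),\qquad
\nu=\tfrac12\bigl(t^2+(t-b)^2+\|\xi\|^2/R^2\bigr).
\end{gather*}
In a solution of~\eqref{eq:three}, $t$ is constant. If $t=0$, then $f=0$ gives $b=0$, and $g=0$ gives $\xi=0$. Otherwise scale $t$ to one. Then $b_i\in\{0,1\}$, with exactly one $1$ among any $L$ consecutive entries. After a shift, $b_i=1$ exactly when $L$ divides $i$. At these times, $g=0$ says that $\xi$ vanishes off the multiples of $L$. At times $i\equiv j\not\equiv0\pmod L$, it says that $\Psi_j(\xi_{i-j},\xi_{i-j-L})=1$. So there is an immortal point.

Conversely, place a solution of the equations $\Psi_j=1$ with $\|\xi\|=R$ at the multiples of $L$, put $\xi=0$ elsewhere, and take $t$ and $b$ as above. This solves~\eqref{eq:three} with $\nu=1$.
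\end{proof}

\paragraph{The construction.}
For $\Delta\in(\real^{m_0})^{\ell+1}$, let $\nu(\Delta)$ be the value of $\nu$ on the first entry, and let $\bar\nu(\Delta)$ be its average over all entries. Since $\bar\nu$ is positive definite, we can rescale $f,g,h$ so that $|f|,|g|,h\le\bar\nu/4$. Define
\begin{gather*}
H_0=H_6=5\nu+\tfrac12\bar\nu,\qquad H_1=H_5=7\nu,\\
H_2=-\nu+f,\qquad H_3=-5\nu-f-g+h,\qquad H_4=-\nu+g,
\end{gather*}
and $H_j=0$ for all other $j$. The sums $R_j=H_j+H_{j-1}+H_{j-2}+H_{j-3}$ are
\begin{gather*}
R_0=R_9=H_0,\qquad R_1=R_8=H_0+7\nu,\qquad R_2=H_0+6\nu+f,\qquad R_7=H_0+6\nu+g,\\
R_3=H_0+\nu-g+h,\qquad R_6=H_0+\nu-f+h,\qquad R_4=R_5=h.
\end{gather*}
Thus $|H_j|\le7\nu+\bar\nu$ for all $j$, and
\begin{align}\label{eq:R}
R_4=R_5=h\ge0,\qquad R_j\ge5\nu+\tfrac14\bar\nu\quad\text{for }j\in\{0,\dots,9\}\setminus\{4,5\}.
\end{align}

Let $\omega=e^{\mathrm i\pi/3}$ and $\alpha=1+\omega$, so that $\alpha^2=3\omega$. Identify $\complex$ with $\real^2$ through the basis $(1,\omega)$. Multiplication by $\alpha$ is then an integer matrix, and $|c|^2$ and $\re(c^2)$ are rational quadratic forms.

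The input is $u_k=(c_k,v_k)\in\complex\times\real^{m_0}$, regarded as a real vector. The state $x_k$ stores the previous $6\ell+12$ inputs, so $x_0$ supplies their values at negative times. For this shift register, $A$ is nilpotent, $B$ has full column rank, and $(A,B)$ is controllable. Put $\gamma=15/182$ and $\hat c_k=\frac16\sum_{j=0}^5\alpha^jc_{k-j}$, and define
\begin{align*}
\Pi_k={}&3|\hat c_k|^2+8\re(\hat c_k^2)-\sum_{j=0}^63^jH_j\bigl(v_{k-j},27v_{k-j-6},\dots,27^\ell v_{k-j-6\ell}\bigr)\\
&+729\,\eps\sum_{j=0}^5\nu(v_{k-j})-\eps\gamma\bigl(|\hat c_k|^2-729|\hat c_{k-6}|^2\bigr).
\end{align*}
This is a fixed rational quadratic form in $x_{k+1}$. The IQC is
\begin{align}\label{eq:q}
q(z_k)=\Pi_k-\Pi_{k-1}-728\,\eps\,\nu(v_k)-\eps^{-2}|c_k-\alpha c_{k-1}|^2.
\end{align}
Here $\eps\in(0,1]$ is a sufficiently small rational number. Every constant in the notation $O(\cdot)$ below is absolute: it does not depend on the instance, the trajectory or $\eps$. Hence one value of $\eps$ works for all instances, and the construction is computable. We write $C_*$ for constants that may depend on these data, but not on time.

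At $x_k=0$, the form~\eqref{eq:q} is at most $-4\nu(v_k)-(\eps^{-2}-O(1))|c_k|^2$, so it is proper. The difference $\Pi_k-\Pi_{k-1}$ contributes zero to~\eqref{eq:fdi}. The last two terms of~\eqref{eq:q} contribute a negative definite matrix, because multiplication by $\alpha$ has eigenvalues of modulus $\sqrt3$. This proves~\eqref{eq:fdi}.

\paragraph{Normalized variables.}
Set
\begin{gather*}
y_k=\alpha^{-k}c_k,\qquad a_k=\alpha^{-k}\hat c_k=\tfrac16\sum_{j=0}^5y_{k-j},\qquad
w_k=3^{-k/2}v_k,\qquad\w_k=(w_k,w_{k-6},\dots,w_{k-6\ell}),\\
T_k=\sum_{j=0}^k3^{j-k}\nu(w_j),\qquad Y_k=\sum_{j=0}^k3^{j-k}|y_j-y_{j-1}|^2,\qquad V_k=T_k-\gamma|a_k|^2,
\end{gather*}
and let $B_k(a)=3|a|^2+8\re(\omega^ka^2)$. Summing~\eqref{eq:q} gives, for $k\ge6$,
\begin{align}\label{eq:sum}
\sum_{j=0}^kq(z_j)=3^ks_k-\Pi_{-1},
\end{align}
where
\begin{align}\label{eq:s}
s_k=B_k(a_k)-\sum_{j=0}^6H_j(\w_{k-j})+\eps(V_k-V_{k-6})-\eps^{-2}Y_k.
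\end{align}
Here we used $3^k(T_k-T_{k-6})=729\sum_{j=0}^5\nu(v_{k-j})-728\sum_{j=0}^k\nu(v_j)$. The sum of four consecutive values is
\begin{align}\label{eq:sigma}
\sigma_k:=\sum_{j=k-3}^ks_j=\sum_{j=k-3}^k\Bigl(B_j(a_j)+\eps(V_j-V_{j-6})-\eps^{-2}Y_j\Bigr)-\sum_{j=0}^9R_j(\w_{k-j}).
\end{align}

\paragraph{Proof of (a).}
Take a solution of~\eqref{eq:three} with $\nu(\delta_i)=1$. For all integer times, put $y_k=1$ and $w_{6i}=\delta_i$, and put $w_k=0$ when $6\nmid k$. Start the sums defining $T_k$ and $Y_k$ at $-\infty$. Then $q(z_k)=3^ks_k-3^{k-1}s_{k-1}$ for every $k$. Also $Y_k=0$, and $V_k$ has period six. For $k\equiv0,\dots,5\pmod6$, both $B_k(1)$ and $\sum_jH_j(\w_{k-j})$ take the values
\[
11,\quad7,\quad-1,\quad-5,\quad-1,\quad7.
\]
So $s_k=0$ and $q(z_k)=0$ for all $k$, while $|c_k|=3^{k/2}$.\qed

\paragraph{Proof of (b).}
Take a trajectory satisfying the soft IQC. By~\eqref{eq:sum},
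\begin{align}\label{eq:tol}
s_k\ge-C_*3^{-k}.
\end{align}
We show that either the trajectory is square summable or~\eqref{eq:three} has a nonzero solution. All estimates are for sufficiently large times.

\medskip\noindent\emph{Step 1: decay or a growing clock.}
The definition of $Y_k$ gives
\begin{align}\label{eq:slow}
|y_{k-j}-a_k|+|a_{k-j}-a_k|=O(\sqrt{Y_k})\qquad(0\le j\le11).
\end{align}
Consider $\sigma_k+\sigma_{k-2}$. By~\eqref{eq:R}, its $R$ terms total at least $5\sum_{j=0}^{11}\nu(w_{k-j})$. Since $T_k-T_{k-6}\le\sum_{j=0}^53^{-j}\nu(w_{k-j})$, its $T$ terms total at most $3\sum_{j=0}^{11}\nu(w_{k-j})$. Its terms in $a$ are $O(|a_k|^2+Y_k)$ by~\eqref{eq:slow}. For small $\eps$, \eqref{eq:tol} therefore gives
\begin{align}\label{eq:apriori}
\nu(w_k)+\eps^{-2}Y_k\le O(|a_k|^2)+C_*3^{-k}.
\end{align}
Hence $|a_{k-1}|\le(1+O(\eps))|a_k|+C_*3^{-k/2}$, and so $|\hat c_k|\ge\frac32|\hat c_{k-1}|-C_*$. It follows that $\hat c_k$ is either bounded or grows at least geometrically.

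Suppose it is bounded. Then $v_k$ and $c_k$ are bounded by~\eqref{eq:apriori} and~\eqref{eq:slow}, so $\Pi_k$ is bounded. Summing~\eqref{eq:q} shows that $v_k$ and $c_k-\alpha c_{k-1}$ are square summable. So is
\[
c_k=-\sum_{j\ge1}\alpha^{-j}(c_{k+j}-\alpha c_{k+j-1}),
\]
and we are done.

From now on suppose that $\hat c_k$ grows, so that $3^{-k}/|a_k|^2$ is summable. By~\eqref{eq:apriori}, \eqref{eq:slow} and the recursion $T_k=T_{k-1}/3+\nu(w_k)$,
\begin{align}\label{eq:rough}
Y_k=O(\eps^2|a_k|^2),\qquad a_{k-1}/a_k=1+O(\eps),\qquad T_k=O(|a_k|^2).
\end{align}

\noindent\emph{Step 2: the phase locks.}
Let $\theta_k$ be an argument of $a_k^2$, chosen to have increments $O(\eps)$. For every integer $l$,
\[
\sum_{j=l-3}^lB_j(a_k)=|a_k|^2\bigl(12+8\sqrt3\sin(\pi l/3+\theta_k)\bigr).
\]
Apply~\eqref{eq:R}, \eqref{eq:tol} and~\eqref{eq:rough} to $\sigma_{k-5},\dots,\sigma_k$. This gives
\[
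\min_l\,\bigl(12+8\sqrt3\sin(\pi l/3+\theta_k)\bigr)\ge-O(\eps).
\]
The left side has period $\pi/3$ in $\theta_k$. On $[0,\pi/3]$ it equals $12-8\sqrt3\cos(\theta_k-\pi/6)$, which is strictly convex and vanishes at the endpoints. So $\theta_k$ is within $O(\eps)$ of a multiple of $\pi/3$. For small $\eps$, this multiple is eventually constant.

Deleting the first step of the trajectory preserves the soft IQC and adds $\pi/3$ to the phase. After at most five deletions, we may therefore assume that $\theta_k=O(\eps)$.

\medskip\noindent\emph{Step 3: the defect of a period.}
From now on $k=6i$. Define
\[
J_i=\frac1{|a_k|^2}\Bigl(\sum_{j=1}^5|s_{k+j}|+\sum_{0<|j|\le5}(\nu+\bar\nu)(\w_{k+j})+h(\w_k)+\eps^{-2}Y_{k+5}\Bigr).
\]
With $(\mu_1,\dots,\mu_5)=(1,2,2,2,1)$, we have $\sigma_{k+4}+\sigma_{k+5}=\sum_j\mu_js_{k+j}$. By~\eqref{eq:sigma}, \eqref{eq:R} and~\eqref{eq:tol},
\begin{align}\label{eq:main}
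\tfrac14J_i\le\Phi_i+\eps\Gamma_i+C_*3^{-k}/|a_k|^2,
\end{align}
where
\[
\Phi_i=\frac1{|a_k|^2}\sum_{j=1}^5\mu_jB_j(a_{k+j}),\qquad
\Gamma_i=\frac1{|a_k|^2}\sum_{j=1}^5\mu_j(V_{k+j}-V_{k+j-6}).
\]
Since $\sum_j\mu_j=8$ and $\sum_j\mu_j\omega^j=-3$,
\begin{align}\label{eq:base}
\sum_{j=1}^5\mu_jB_j(a_k)=24|a_k|^2(1-\cos\theta_k).
\end{align}
Together with~\eqref{eq:rough}, this gives $\Phi_i=O(\eps)$ and $\Gamma_i=O(1)$. Hence $J_i=O(\eps)$. Put $\eta_i=J_i+\eps\sqrt{J_i}$. Then
\begin{align}\label{eq:eta}
\eta_i^2=O(\eps J_i),
\end{align}
and~\eqref{eq:slow} at time $k+5$ shows that $y_{k+j}/a_k$ and $a_{k+j}/a_k$ equal $1+O(\eta_i)$ for $-6\le j\le5$.

\medskip\noindent\emph{Step 4: the defect controls the remaining errors.}
Let $\tau=729/728$ and $e_i=T_k/|a_k|^2-\tau$, so $e_i=O(1)$. For $1\le j\le5$, the recursion for $T$ gives
\begin{align}\label{eq:V}
\frac{V_{k+j}}{|a_k|^2}=3^{-j}(\tau+e_i)-\gamma+O(\eta_i),\qquad
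\frac{V_{k+j-6}}{|a_k|^2}=3^{-j}(\tau+e_{i-1})-\gamma+O(\eta_i).
\end{align}
Since $\tau(1-3^{-6})=1$, it also gives
\begin{align}\label{eq:e}
e_i=3^{-6}e_{i-1}+\Bigl(\frac{\nu(w_k)}{|a_k|^2}-1\Bigr)+O(\eta_i).
\end{align}
Substituting~\eqref{eq:V} into~\eqref{eq:s} at time $k+j$, and using the definition of $J_i$, we get
\begin{align}\label{eq:phases}
\frac{H_j(\w_k)}{|a_k|^2}=3+8\cos(\pi j/3+\theta_k)+O\bigl(\eta_i+\eps|e_i|+\eps|e_{i-1}|\bigr)\qquad(1\le j\le5).
\end{align}
Because $H_1=H_5$, subtracting the cases $j=1$ and $j=5$ bounds $|\sin\theta_k|$, and hence $|\theta_k|$, by an error of the same form. The case $j=1$ then gives the same bound for $\nu(w_k)/|a_k|^2-1$. For small $\eps$, \eqref{eq:e} yields
\[
|e_i|+|\theta_{6i}|\le\tfrac12|e_{i-1}|+O(\eta_i).
\]
Let $\sum_i$ denote the sum from a fixed large index to an arbitrary index $I$. Squaring and summing gives
\begin{align}\label{eq:squares}
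\sum_i(e_i^2+\theta_{6i}^2)\le C_*+O\Bigl(\sum_i\eta_i^2\Bigr).
\end{align}

\noindent\emph{Step 5: the first-order terms telescope.}
Let $Z_i=|a_k|^{-2}\sum_j\mu_jV_{k+j}$. The constant $\gamma$ was chosen so that $\sum_j\mu_j(3^{-j}\tau-\gamma)=0$. So $Z_i=O(|e_i|+\eta_i)$ by~\eqref{eq:V}. Moreover,
\[
\Gamma_i=Z_i-Z_{i-1}\frac{|a_{k-6}|^2}{|a_k|^2}=Z_i-Z_{i-1}+O(|Z_{i-1}|\eta_i).
\]
By~\eqref{eq:squares},
\begin{align}\label{eq:Gamma}
\sum_i\Gamma_i\le C_*+O\Bigl(\sum_i\eta_i^2\Bigr).
\end{align}

Next write $a_{k+j}=a_k(1+t_{ij})$, so $t_{ij}=O(\eta_i)$. Expanding $B_j$ and using~\eqref{eq:base},
\[
\Phi_i=\re\sum_{j=1}^5\mu_j(6+16\omega^j)\,t_{ij}+O(\theta_k^2+\eta_i^2).
\]
Choose logarithms $\Lambda_l=\log y_l$ with increments $O(\eps)$. Their imaginary parts are bounded by Step~2. Since $a$ is the six-term moving average of $y$,
\[
t_{ij}=\frac16\sum_{l=1}^j\frac{y_{k+l}-y_{k+l-6}}{a_k}
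=\frac16\sum_{l=1}^j(\Lambda_{k+l}-\Lambda_{k+l-6})+O(\eta_i^2).
\]
The last sum telescopes in $i$. Thus $\sum_it_{ij}$ differs from the real number $\frac j6\log|y_{6I}|$ by at most $C_*+O(\sum_i\eta_i^2)$. This logarithm cancels from $\sum_i\Phi_i$, because
\[
\sum_{j=1}^5j\mu_j\re(3+8\omega^j)=7-4-30-8+35=0.
\]
With~\eqref{eq:squares}, we obtain
\begin{align}\label{eq:Phi}
\sum_i\Phi_i\le C_*+O\Bigl(\sum_i\eta_i^2\Bigr).
\end{align}

\noindent\emph{Step 6: passing to the limit.}
Sum~\eqref{eq:main} and use~\eqref{eq:Gamma}, \eqref{eq:Phi} and~\eqref{eq:eta}. This gives
\[
\sum_iJ_i\le C_*+O(\eps)\sum_iJ_i
\]
for every $I$. For small $\eps$, the sequence $J_i$ is therefore summable. So $\eta_i$, $e_i$ and $\theta_{6i}$ tend to zero, and $a_{6i-6}/a_{6i}\to1$.

Put $\delta_i=w_{6i}/|a_{6i}|$. The cases $j=1,2,4$ of~\eqref{eq:phases} and the definition of $J_i$ show that $\nu(\delta_i)\to1$ and that $f(\Delta_i)$, $g(\Delta_i)$ and $h(\Delta_i)$ tend to zero. A subsequence of the left shifts of $(\delta_i)$ converges entrywise to a bi-infinite solution of~\eqref{eq:three} with $\nu=1$. By Lemma~\ref{lem:equations}, there is an immortal point. This proves (b).

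Finally, pointwise IQCs imply hard IQCs, which imply soft IQCs. So (a), (b) and Kari's theorem give all the undecidability claims.\qed

\section*{Appendix B --- Proofs for Section 4}

We use the following fact~\cite[Lemma 3]{Rantzer}, \cite[Lemma 4]{VL}: if real matrices $X$ and $Y$ of equal size satisfy $XX^\tp=YY^\tp$, then $X=YF$ for some orthogonal $F$.

\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
(a) Each such $\re(vv^*)$ satisfies the equation. Conversely, write a solution as $Q=ZZ^\tp$. Then $GZ=rEZF$ with $F$ orthogonal. If the unitary matrix $W$ diagonalizes $F$, the columns of $ZW$ are the required vectors.

(b) Factor a solution of~\eqref{eq:spectrum} in this way. After an orthogonal change of basis, $F$ is block diagonal with blocks $F_j$ of size at most two. The corresponding blocks of $Z$ satisfy $GZ_j=rEZ_jF_j$. Discard the zero blocks and normalize the others. Then some probability vector $a$ satisfies $\sum_ja_jq_i(Z_j)\ge0$ for all $i$.

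Maximize the last of these sums over probability vectors, subject to the other $p-1$ inequalities. A basic optimal solution has at most $p$ nonzero entries. Assemble the corresponding blocks $\sqrt{a_j}\,Z_j$ and $F_j$ into new matrices $Z$ and $F$. Then~\eqref{eq:spiral} is a trajectory with $q_i(z_k)=r^{2k}q_i(Z)\ge0$, and $EZ\ne0$ by~\eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a)$\Rightarrow$(b). We prove feasibility for all large $N$. Suppose instead that~\eqref{eq:lmi} is infeasible for arbitrarily large $N$. For such $N$, no nonnegative combination of the forms $\|z_{j+1}\|^2-r^2\|z_j\|^2$, $j<N$, and $q_i(z_j)$, $j\le N$, is negative definite in $(x_0,u_0,\dots,u_N)$. By separation, some nonzero positive semidefinite matrix pairs nonnegatively with all these forms.

Regard this matrix as a covariance, and let $Q_j$ be the induced covariance of $z_{N-j}$. Then
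\begin{align}\label{eq:K}
Q_j\succeq0,\qquad\langle Q_j,M_i\rangle\ge0,\qquad EQ_jE^\tp=GQ_{j+1}G^\tp,\qquad\trace Q_j\ge r^2\trace Q_{j+1}
\end{align}
wherever these terms are defined. In particular $Q_0\ne0$, and we normalize $\trace Q_0=1$.

Let $\mathcal K$ be the set of infinite sequences $(Q_j)_{j\ge0}$ satisfying~\eqref{eq:K} and $\trace Q_0=1$. Since $\trace Q_j\le r^{-2j}$, this convex set is compact in the product topology. Letting $N\to\infty$ along a subsequence shows that it is nonempty. By~\eqref{eq:trace}, $\trace Q_1>0$ on $\mathcal K$. So $(Q_j)\mapsto(Q_{j+1}/\trace Q_1)$ maps $\mathcal K$ continuously into itself.

By the Schauder--Tychonoff theorem, this map has a fixed point. There $Q_1=s^{-2}Q_0$ for some $s\ge r$. Then $s\in\Sigma$, contradicting (a).

(b)$\Rightarrow$(c). For some $\delta>0$, the left side of~\eqref{eq:lmi} is at most $-\delta\|z_0\|^2$. Apply this to each channel at each time $k<K$, multiply by $r^{-2k}$, and sum. Using $P\succeq0$ and~\eqref{eq:iqc}, we get
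\[
\delta\sum_{k<K}r^{-2k}\|z_k\|^2\le r^2\trace(\chi_0^\tp P\chi_0)+\sum_{i,j}\lambda_{ij}r^{2j}\Bigl(\beta+\sum_{k<j}r^{-2k}q_i(z_k)\Bigr).
\]
The right side involves only $\beta$ and $\chi_0$. Weighted sums of~\eqref{eq:proper} bound $\|u_k\|^2$ by a multiple of $\beta+\sum_{j\le k}\|x_j\|^2$. By induction on $k<N$, $\|\chi_0\|^2$ is at most a multiple of $\|x_0\|^2+\beta$. No constant depends on $d$ or $K$, so~\eqref{eq:energy} follows.

(c)$\Rightarrow$(d). The pointwise IQCs imply~\eqref{eq:iqc} with $\beta=0$.

(d)$\Rightarrow$(a). If $\rho_\star\ge r$, then Lemma~\ref{lem:spiral}(b) gives a trajectory with $\|x_k\|=\rho_\star^k\|x_0\|\ne0$. After padding with zero channels, it violates (d).

These implications also show that $\rho_N\ge\rho_\star$ and $\rho_N\to\rho_\star$, and that (a) implies (e).

(e)$\Rightarrow$(a). Suppose $\rho_\star\ge r$. We show that the estimate fails at $s=\rho_\star$. After dividing $A$ and $B$ by $s$, we may assume $s=1$. Take the trajectory~\eqref{eq:spiral} with $\|Z\|=1$. Its columns are bounded single-channel trajectories. At each time their energies sum to one, and their values of $q_i$ have a nonnegative sum.

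Define a \emph{round} as follows. For each column in turn, steer from zero to its initial state in $n$ steps, follow it for $T$ steps, and steer back to zero in $n$ steps. By controllability, the steering signals can be bounded independently of $T$. So a round has energy at least $T$ and contributes at least $-C$ to each IQC sum, while an incomplete round contributes at least $-CT$, with $C$ independent of $T$. Perform $T$ rounds and then stay at zero. This trajectory has $x_0=0$, offset $2CT$ and energy at least $T^2$. For large $T$ it violates~\eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $0<r<\rho_0$. By separation, some nonzero $Q\succeq0$ satisfies $GQG^\tp\succeq r^2EQE^\tp$ and $\langle Q,M_i\rangle\ge0$ for all $i$. Put $Q_0=Q$ and
\[
Q_{k+1}=r^{2k+2}Q+\bmat{I\\K}\bigl(GQ_kG^\tp-r^{2k+2}EQE^\tp\bigr)\bmat{I\\K}^\tp.
\]
By induction, $Q_k\succeq r^{2k}Q$, $\langle Q_k,M_i\rangle\ge0$ and $EQ_{k+1}E^\tp=GQ_kG^\tp$. Choose square factors $Q_k=z_kz_k^\tp$. Multiplying them successively by orthogonal matrices, we can arrange that $Ez_{k+1}=Gz_k$. This trajectory satisfies the pointwise IQCs and violates~\eqref{eq:energy}. Hence $r\le\rho_\star$, and so $\rho_0\le\rho_\star$. The reverse inequality is part of Theorem~\ref{thm:rate}.
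\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
(a) By Lemma~\ref{lem:spiral}(a) and separation, $r\notin\Sigma$ if and only if some $\lambda\ge0$ makes $\sum_i\lambda_iM_i$ negative definite on $\ker(G-\zeta E)$ for all $|\zeta|=r$. Finsler's lemma applies uniformly on this compact circle. After rescaling $\lambda$, the condition becomes
\[
\exists\,\lambda\ge0\ \ \forall\,\zeta\text{ with }|\zeta|=r:\qquad(G-\zeta E)^*(G-\zeta E)-\sum_i\lambda_iM_i\succ0.
\]
Using leading principal minors, this is a first-order formula in $p+3$ real variables, with polynomials of degree at most $2(n+m)$. For fixed $p$, the polynomials can be computed in polynomial time by interpolation. Quantifier elimination with a fixed number of variables takes polynomial time~\cite{Renegar}. It describes $\Sigma$ as a finite union of points and intervals with algebraic endpoints.

(b) We reduce from the NP-complete problem of deciding whether $Hb\ge g$ has a solution $b\in\{0,1\}^L$. Take $A=0$ and $B=I$. Label the squares of the state coordinates by $\xi=(t,(y_{jl})_{1\le j\le l\le L})$, and write $y_{lj}=y_{jl}$ and $b_j=y_{jj}$. Let $\xi^+$ denote the corresponding squares of the input coordinates. A homogeneous linear inequality in $(\xi,\xi^+)$ defines a diagonal IQC, and an equality defines two. Impose
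\begin{gather*}
b_j+b_l-t\le y_{jl}\le b_j\quad(1\le j,l\le L),\qquad Hb\ge gt,\qquad\xi^+\le2\xi,\\
t^+=t+\sum_l2^{-l}b_l,\qquad b_j^+=b_j+\sum_l2^{-l}y_{jl}.
\end{gather*}
The constraints $\xi^+\le2\xi$ make the IQCs proper. Taking diagonals in~\eqref{eq:spectrum} shows that $r\in\Sigma$ if and only if the constraints have a nonzero solution with $\xi\ge0$ and $\xi^+=r^2\xi$.

A binary solution $b$ gives such a solution with $t=1$, $y_{jl}=b_jb_l$ and $r^2=1+\sum_l2^{-l}b_l\in[1,2)$.

Conversely, a nonzero solution has $t>0$, so scale $t$ to one. Put $C_{jl}=y_{jl}-b_jb_l$. The equalities give $\sum_l2^{-l}C_{jl}=0$ for every $j$. The inequalities give $b_j\in[0,1]$ and
\[
b_j(b_j+b_l-1)\le y_{jl}\le(1-b_j)b_j+b_jb_l,
\]
that is, $|C_{jl}|\le C_{jj}$. Suppose $j$ is the first index with $C_{jj}>0$. Then $C_{jl}=0$ for $l<j$, and
\[
0=\sum_l2^{-l}C_{jl}\ge\Bigl(2^{-j}-\sum_{l=j+1}^L2^{-l}\Bigr)C_{jj}>0,
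\]
a contradiction. So every $C_{jj}=b_j(1-b_j)$ vanishes, and $b$ is a binary solution. Therefore $\rho_\star\ge1$ if a binary solution exists, and $\rho_\star=0$ otherwise.
\end{proof}

\end{document}
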